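\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\h}{\widehat}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sample Bound for\\
Nonparametric Multi-View Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel embeddings allow a multi-view latent variable model to be learned without
parametric assumptions on its components. Song, Anandkumar, Dai and Xie gave a
sample bound for this task that is quadratic in the number of components. Their
argument, however, rests on the long perturbation analysis of the robust tensor
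power method. In this paper, we give a short proof of the whole result, including
that analysis. The key tool is one inequality for sums of rank-one errors, which
controls whitening, deflation and reconstruction alike. Convergence then follows
from two recursions that hold on a fixed cone. The algorithm and the order of the
iteration count are unchanged, the error constants are smaller, and the terms
involving the smallest mixing weight drop out of the sample size and the error bound.
\end{abstract}

\section{Introduction}

Many latent variable models can be learned by whitening a third order moment and
decomposing the resulting tensor \citep{AGHKT,JGKA}. \citet{SADX} carried this
approach to multi-view models with nonparametric components by embedding the
moments in a reproducing kernel Hilbert space. Their main theorem bounds the
numbers of samples, iterations and random starts needed to recover the parameters.
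Most of the difficulty lies in a result they quote, the guarantee for the robust
tensor power method of \citet{AGHK}, which builds on \citet[Appendix~B]{AGHKT}.
That analysis follows the iterates through a slow regime and then a fast one, and
needs a delicate estimate of the deflation error at an arbitrary vector.

In this paper, we prove the theorem using no outside results except the
inequalities of Weyl and McDiarmid. Two observations make the proof short.
First, a telescoping identity bounds a sum of nearly orthogonal rank-one errors in
both the operator norm and the Hilbert--Schmidt norm (Lemma~\ref{lem:sum}). This
handles whitening and reconstruction, and it leaves the deflation error to be
examined at a single point, the eigenvector being sought. Second, the two regimes
can be taken in the opposite order (Lemma~\ref{lem:conv}). From the first step,
each unwanted coordinate is squared until it reaches a crude noise level. A linear
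contraction then removes the remaining factor of $O(k^2)$, where $k$ is the number
of components. Both recursions hold throughout one cone, so we never distinguish
iterates near the target from iterates far from it.

The power method has been analyzed several times, and we borrow from that work.
The outline (a good start, convergence, selection of the best run, induction over
the rounds) is that of \citet{AGHKT}. So is the insight that deflation errors are
of first order globally but of second order near the remaining eigenvectors.
\citet{MHG} give a more transparent deflation lemma, which splits the coordinates
into large and small ones, but they assume exact best rank-one approximations. Our
selection step uses the same inequality as their Lemma~2.3. Linear recursions for
the tangent of the angle to the target were used by \citet{HP} for matrices, and
by \citet{WTSA}, \citet{WA} and \citet{DSY} for tensors, from starts with one
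dominant coordinate. These are the convergence arguments closest to ours. They
require order $\log(1/\eps)$ iterations for accuracy $\eps$, whereas the theorem
asserts $\log\log(1/\eps)$. That the components are perturbed essentially in
isolation is a theme of \citet{AY20}; see also \citet{AY25}. Finally, we compare
whitening operators in the same way as \citet{HK} and \citet{SADX}.

\section{Notation}

Let $\kappa$ be a measurable kernel with separable reproducing kernel Hilbert
space $\Fcal$ and feature map $\phi$, and assume
$\rho:=\sup_x\kappa(x,x)<\infty$. We write $\|\cdot\|$ for the norm of a vector
and $[k]=\{1,\dots,k\}$. A third order tensor $A$, not necessarily symmetric, is
viewed as a trilinear form. Thus $A(I,x,y)$ is the vector representing
$u\mapsto A(u,x,y)$, and $A(W,W,W)$ is the form $(u,x,y)\mapsto A(Wu,Wx,Wy)$.
The operator norm $\|A\|_\op$ is the supremum of $|A(u,x,y)|$ over unit vectors,
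and $\|A\|_\HS$ is the Hilbert--Schmidt norm. They satisfy
$\|A\|_\op\le\|A\|_\HS$ and $\|A(W,W,W)\|_\HS\le\|W\|_\op^3\|A\|_\HS$.

\section{Multi-View Latent Variable Models}

The setting is the one in which \citet{SADX} state and prove their bound. A hidden
variable $H$ takes the value $j\in[k]$ with probability $\pi_j>0$, and the views
$X_1,X_2,X_3$ are independent and identically distributed given $H$. The
conditional embeddings $\mu_j:=\EE[\phi(X_1)\mid H=j]$ are linearly independent.
Conditioning on $H$ gives
\begin{align*}
\Ccal_{12}&:=\EE[\phi(X_1)\otimes\phi(X_2)]
  =\sum\nolimits_j\pi_j\,\mu_j\otimes\mu_j,\\
\Ccal_{123}&:=\EE[\phi(X_1)\otimes\phi(X_2)\otimes\phi(X_3)]
  =\sum\nolimits_j\pi_j\,\mu_j^{\otimes3}.
\end{align*}
The operator $\Ccal_{12}$ is positive semidefinite of rank $k$. Let
$\sigma\in(0,\rho]$ be its $k$-th largest eigenvalue, and let
$\pi_{\min}:=\min_j\pi_j$.

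\section{Kernel Algorithm}

\subsection{Population Case}

Suppose $W:\R^k\to\Fcal$ satisfies $W^\top\Ccal_{12}W=I$. Put
$\lambda_j:=\pi_j^{-1/2}\ge1$ and $v_j:=\sqrt{\pi_j}\,W^\top\mu_j$. Then
$\sum_jv_jv_j^\top=I$, so the $v_j$ form an orthonormal basis of $\R^k$, and
\begin{equation}\label{eq:T}
T:=\Ccal_{123}(W,W,W)=\sum\nolimits_j\lambda_jv_j^{\otimes3},
\qquad \Ccal_{12}Wv_j=\sqrt{\pi_j}\,\mu_j .
\end{equation}
Hence the eigen-pairs $(\lambda_j,v_j)$ determine the model.

\subsection{Finite Sample Case}

From $m$ independent copies of $(X_1,X_2,X_3)$, form the empirical versions
$\h\Ccal_{12}$ and $\h\Ccal_{123}$ of the two embeddings, each averaged over
cyclic shifts of its views. In particular, $\h\Ccal_{12}$ is self-adjoint. The
algorithm of \citet{SADX} is as follows.

\medskip\noindent
{\bf Step 1.} Collect the $k$ leading eigenvalues of $\h\Ccal_{12}$ in a diagonal
matrix $\h D$ and the corresponding orthonormal eigenvectors in $\h U$. Set
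$\h W:=\h U\h D^{-1/2}$.

\noindent
{\bf Step 2.} Form $\h T:=\h\Ccal_{123}(\h W,\h W,\h W)$.

\noindent
{\bf Step 3.} Obtain pairs $(\h\lambda_j,\h v_j)$, $j\in[k]$, by running the power
method of Appendix~\ref{app:alg} on $\h T$, with $N$ iterations, threshold $\xi$,
and $L$ independent uniform starts on the unit sphere.

\noindent
{\bf Step 4.} Return to $\Fcal$ by setting $\h\psi_j:=\h U\h D^{1/2}\h v_j$.

\medskip
A whitening operator is not unique. As in the appendix of \citet{SADX}, the
tensor $T$ and the vectors $v_j$ refer from now on to the choice
\begin{equation}\label{eq:W}
W:=\h WQ^{-1},\qquad Q:=(\h W^\top\Ccal_{12}\h W)^{1/2}.
\end{equation}

\section{Sample Complexity}

\begin{theorem}[Sample bounds]\label{thm:main}
There are universal constants $C_2,C_3$ with the following property. Let
$\delta\in(0,1)$, and suppose that
\[
m\ge\frac{C_3k^2\rho^3\log(2/\delta)}{\sigma^3},\qquad
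L\ge(4k)^5\log\frac k\delta,\qquad 0\le\xi\le\frac1{2\sqrt k}.
\]
Then, with probability at least $1-3\delta$, the operators $\h W$ and $W$ are well
defined,
\begin{equation}\label{eq:epsT}
\eps_T:=\|\h T-T\|_\HS\ \le\ \bar\eps:=
\frac{8\rho^{3/2}\sqrt{\log(2/\delta)}}{\sqrt m\,\sigma^{3/2}},
\end{equation}
and the following holds for every positive $\eps\in[\eps_T,\bar\eps]$. If
\[
N\ge C_2\Bigl(\log k+\log\log\frac1{\sqrt{\pi_{\min}}\,\eps}\Bigr),
\]
then there is a permutation $\eta$ such that, for all $j\in[k]$,
\begin{gather}
\|\sqrt{\pi_j}\,W^\top\mu_j-\h v_{\eta(j)}\|\le6\eps\sqrt{\pi_j},\qquad
|\pi_j^{-1/2}-\h\lambda_{\eta(j)}|\le4\eps,\label{eq:pairs}\\
\Bigl\|T-\sum\nolimits_i\h\lambda_i\h v_i^{\otimes3}\Bigr\|_\HS\le30\eps,
\label{eq:recon}\\
\|\sqrt{\pi_j}\,\mu_j-\h\psi_{\eta(j)}\|\le7\bar\eps\sqrt{\rho\,\pi_j}.
\label{eq:rkhs}
\end{gather}
The statement remains true if $\|\cdot\|_\op$ replaces $\|\cdot\|_\HS$ in both
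\eqref{eq:epsT} and \eqref{eq:recon}.
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\paragraph{Remarks:}
The choice $\eps=\eps_T$ gives the Sample Bounds theorem of \citet{SADX}, with the
constants $6,4,30$ in place of $8,5,55$ and with $3\delta$ in place of $4\delta$.
Their sample size is the maximum of ours and a second term, and their bound on
$\eps_T$ is $\bar\eps$ plus a second term. Neither second term is needed. Our $L$
has the required form $\mathrm{poly}(k)\log(1/\delta)$ in the nontrivial range
$\delta<1/4$. We have not tried to optimize the polynomial or $C_2,C_3$.
Four points in the arXiv text of that paper need comment.
\begin{enumerate}
\item The negative quantity $\log(\delta/2)$ printed there stands for
$\log(2/\delta)$.

\item The eigenvector inequality is printed with $\pi_j^{-1/2}\mu_j$ as its target
and $8\eps_T\pi_j^{-1/2}$ as its bound. The target is a misprint. For the delta
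kernel and two equally likely point masses it has norm $\sqrt2$, while $\h v_j$
and $\h\psi_j$ have norm at most $1$ and $\eps_T\to0$. The inequality that their
proof invokes is $\|v_j-\h v_{\eta(j)}\|\le8\eps_T/\lambda_j$, which
\eqref{eq:pairs} strengthens. We add \eqref{eq:rkhs} so that recovery in $\Fcal$
is covered as well.

\item Their appendix asks for $\xi\ge25\eps_T$ and gives no upper limit. Some limit
is necessary, since for very large $\xi$ nothing is deflated and every round
returns the same pair. Our range contains $25\eps_T$ and $25\bar\eps$. It also
contains $\xi=0$, which is ordinary deflation.

\item Their tensor perturbation lemma treats
$\Ccal_{123}(\h W,\h W,\h W)-\Ccal_{123}(W,W,W)$ as if it were cubic in $\h W-W$.
This omits terms of first order; compare \citet[Theorem~3.5]{JGKA}.
Lemma~\ref{lem:tensor} below includes those terms and shows that the claimed bound
on $\eps_T$ is true nonetheless.
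\end{enumerate}

\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Robust Tensor Power Method}\label{app:alg}

The method of \citet{AGHK}, as used by \citet{SADX}, finds one pair in each of $k$
rounds. Let $(\h\lambda_j,\h v_j)_{j\in J}$ be the pairs found in earlier rounds.
At a unit vector $x$, it subtracts those pairs that are sufficiently correlated
with $x$:
\[
S(x):=\{j\in J:|\h\lambda_j\ip{\h v_j}{x}|>\xi\},\qquad
T_x:=\h T-\sum_{j\in S(x)}\h\lambda_j\h v_j^{\otimes3}.
\]
An \emph{update} replaces $x$ by $T_x(I,x,x)/\|T_x(I,x,x)\|$, or leaves $x$
unchanged if the denominator is zero. The \emph{score} of $x$ is
$f(x):=T_x(x,x,x)$. A round consists of three steps.
\begin{enumerate}
\item Apply $N$ updates to each of the $L$ starts.
\item Select an end point of largest score and apply $N$ more updates to it.
\item Record $(f(x),x)$, where $x$ is the resulting vector.
\end{enumerate}

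\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Perturbation Bounds for the Tensor Power Method}

In this subsection, $T=\sum_j\lambda_jv_j^{\otimes3}$ for any orthonormal basis
$(v_j)$ of $\R^k$ and any $\lambda_j\ge1$. We write $x_j:=\ip{x}{v_j}$ and define
the cones
\[
K_i:=\{x\in\R^k:\ |x_j|\le|x_i|/2\ \text{ for all }j\ne i\}.
\]

\begin{theorem}\label{thm:power}
Let $\h T=T+E$, where $\|E\|_\op\le\eps$ and $0<\eps\le10^{-4}/k$. Suppose that
every $K_i$ contains a start, that $0\le\xi\le1/(2\sqrt k)$, and that
$N\ge C_2(\log k+\log\log(\lambda_{\max}/\eps))$ for a sufficiently large universal
constant $C_2$. Then, after relabeling, the output satisfies
\[
\|\h v_j-v_j\|\le6\eps/\lambda_j,\qquad|\h\lambda_j-\lambda_j|\le4\eps
\qquad(j\in[k]).
\]
Moreover, $T-\sum_j\h\lambda_j\h v_j^{\otimes3}$ has operator norm at most $30\eps$
and Hilbert--Schmidt norm at most $15(\|E\|_\HS+\eps)$.
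\end{theorem}

We begin with the inequality that will be used three times.

\begin{lemma}[Sums of rank-one errors]\label{lem:sum}
Let $S\subseteq[k]$. For $j\in S$, let $\nu_j\in\R$ and $u_j\in\R^k$ satisfy
$|\nu_j-\lambda_j|\le r_j$ and $\lambda_j\|u_j-v_j\|\le r_j$, where
$r=(r_j)_{j\in S}$ has $\|r\|\le0.1$. Then the matrix $U$ with columns $u_j$ has
$\|U\|_\op\le1.1$, and
$\Delta:=\sum_{j\in S}(\nu_ju_j^{\otimes3}-\lambda_jv_j^{\otimes3})$ satisfies
\[
\|\Delta\|_\op\le5\max_jr_j,\qquad\|\Delta\|_\HS\le5\|r\|.
\]
\end{lemma}

\begin{proof}
Let $V$ have columns $v_j$, $j\in S$. Then $\|U-V\|_\HS\le\|r\|$, so
$\|U\|_\op\le1.1$. Put $d_j:=\lambda_j(u_j-v_j)$ and
$p_j:=\nu_ju_j-\lambda_jv_j=(\nu_j-\lambda_j)u_j+d_j$. Then $\|d_j\|\le r_j$,
$\|p_j\|\le2.1r_j$, and
\[
\Delta=\sum_jp_j\otimes u_j\otimes u_j+\sum_jv_j\otimes d_j\otimes u_j
+\sum_jv_j\otimes v_j\otimes d_j .
\]
Up to the order of the factors, each sum has the form
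$A=\sum_ja_j\otimes y_j\otimes y_j'$, where $a_j$ is $p_j$ or $d_j$, and each of
the matrices $Y=(y_j)$ and $Y'=(y'_j)$ is $U$ or $V$. By Cauchy--Schwarz,
\[
\|A\|_\op\le\|Y\|_\op\|Y'\|_\op\max_j\|a_j\|\le1.21\max_j\|a_j\|.
\]
As a $k^2\times k$ matrix, $A$ equals $BY'^\top$, where $B$ has columns
$a_j\otimes y_j$. Hence
$\|A\|_\HS\le1.1\|B\|_\HS\le1.21(\sum_j\|a_j\|^2)^{1/2}$. Both claims follow,
because $1.21\,(2.1+1+1)<5$.
\end{proof}

\subsubsection{Analysis of Deflation}

We give each component its own noise level,
\[
b_j:=\|E(I,v_j,v_j)\|+\eps/\sqrt k,\qquad\text{so that}\qquad
\eps/\sqrt k\le b_j\le2\eps,\quad\|b\|\le\|E\|_\HS+\eps .
\]
Call a pair $(\nu,u)$ with $\|u\|=1$ \emph{accurate for $j$} if
$|\nu-\lambda_j|\le2b_j$ and $\lambda_j\|u-v_j\|\le3b_j$. We shall show by
induction that the recorded pairs are accurate for distinct indices. So fix a
round, assume this for the earlier pairs, and label each of them by its index.
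These indices form a set $J\subsetneq[k]$. Let $\Lambda:=\max_{j\notin J}\lambda_j$.

\begin{lemma}[Deflation]\label{lem:defl}
Let $x$ be a unit vector and $S=S(x)$. Then
$T_x=\sum_{j\notin S}\lambda_jv_j^{\otimes3}+G$, where
\[
\text{\rm(a) }\ \|G\|_\op\le31\eps,\qquad
\text{\rm(b) }\ \|G(I,v_i,v_i)\|\le b_i\ \text{ for }i\notin J.
\]
Furthermore, {\rm(c)} $\lambda_j|x_j|\le0.55/\sqrt k$ for $j\in J\setminus S$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the pairs $(\h\lambda_j,\h v_j)_{j\in S}$ with
$r_j=3b_j\le6\eps$, noting that $6\eps\sqrt k\le0.1$. Since $G=E-\Delta$, we get (a).
For $i\notin J$,
\[
\Delta(I,v_i,v_i)=\sum_{j\in S}\h\lambda_j\ip{\h v_j-v_j}{v_i}^2\,\h v_j .
\]
Each coefficient is at most $2\lambda_j(6\eps/\lambda_j)^2\le72\eps^2$ in absolute
value. The sum therefore has norm at most $1.1\cdot72\eps^2\sqrt k\le\eps/\sqrt k$,
which gives (b). For (c), we have
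$\lambda_j|x_j|\le\xi+\|\h\lambda_j\h v_j-\lambda_jv_j\|\le\xi+10\eps$.
\end{proof}

\subsubsection{Analysis of the Iterations}

\begin{lemma}[Convergence on a cone]\label{lem:conv}
Let $i\notin J$ satisfy $\lambda_i\ge0.9\Lambda$. From any unit vector in $K_i$,
$N$ updates lead to a vector $x$ such that $(f(x),x)$ is accurate for $i$.
\end{lemma}

\begin{proof}
A unit vector $x\in K_i$ has $x_i^2\ge1/k$. Write $x=x_i(v_i+z)$ with
$z\perp v_i$, so that $|z_j|\le1/2$ and $\|v_i+z\|^2\le k$. With
$c_j:=\lambda_j/\lambda_i$, and with $S$ and $G$ as in Lemma~\ref{lem:defl},
\[
\frac{T_x(I,x,x)}{\lambda_ix_i^2}
=v_i+\sum_{j\notin S\cup\{i\}}c_jz_j^2\,v_j+w,
\qquad w:=\frac{G(I,v_i+z,v_i+z)}{\lambda_i}.
\]
Every index in the sum satisfies $c_j|z_j|\le5/9$. For $j\notin J$ this holds
because $c_j\le10/9$, and for $j\in J\setminus S$ it follows from (c). Put
$\omega:=31k\eps/\lambda_i\le0.0031$. By (a) and (b),
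\[
\|w\|\le\omega,\qquad
\|w\|\le\frac{b_i+31\eps\,(2+\|z\|)\|z\|}{\lambda_i}
\le\frac{b_i}{\lambda_i}+3\omega\|z\| .
\]
In particular $1+w_i\ge1/1.01$. So the next iterate $x'=x_i'(v_i+z')$ has
$x'_i>0$, and
\begin{align}
|z_j'|&\le1.01\bigl(c_jz_j^2\,\mathbf 1[j\notin S]+\omega\bigr)
\le0.6|z_j|+1.01\,\omega\qquad(j\ne i),\label{eq:coord}\\
\|z'\|&\le1.01\bigl(\tfrac59\|z\|+\|w\|\bigr)
\le0.6\|z\|+1.01\,b_i/\lambda_i.\label{eq:norm}
\end{align}
By \eqref{eq:coord}, $x'\in K_i$. Hence both recursions hold at every step, although
$S$ and $G$ may change from one step to the next. Write $z^{(t)}$ for the value of
$z$ after $t$ updates.

\emph{Squaring.} By \eqref{eq:coord}, once $|z_j|\le5\omega$ holds, it continues to
hold. Suppose that $|z_j^{(n)}|>5\omega$ for some $n\ge1$, so that the same is true
at all earlier times. For each $t<n$, the first inequality in \eqref{eq:coord} then
forces $j\notin S$ at time $t$, and gives
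$|z_j^{(t+1)}|\le1.3\,c_j|z_j^{(t)}|^2$. Thus $y_t:=1.3\,c_j|z_j^{(t)}|$ satisfies
$y_0\le3/4$ and $y_{t+1}\le y_t^2$, and
\[
\eps/\lambda_{\max}\le5\omega<|z_j^{(n)}|\le y_{n-1}|z_j^{(n-1)}|
\le(3/4)^{2^{n-1}} .
\]
Consequently, after $O(\log\log(\lambda_{\max}/\eps))$ updates we have
$|z_j|\le5\omega$ for every $j$. At that point
$\|z\|\le5\omega\sqrt k\le155k^2b_i/\lambda_i$.

\emph{Contraction.} By \eqref{eq:norm}, any $n\ge4\log k+12$ further updates give
\[
\|z\|\le(155k^2\,0.6^n+2.525)\,b_i/\lambda_i\le3b_i/\lambda_i .
\]
Since $\log\log(\lambda_{\max}/\eps)>2$, a universal $C_2$ makes $N$ large enough
for both stages. As $x_i>0$, the distance $\|x-v_i\|$ is the chord of an acute angle
whose tangent is $\|z\|$. So $\|x-v_i\|\le\|z\|\le3b_i/\lambda_i$.

\emph{The score.} We have
\[
f(x)-\lambda_i=\lambda_i(x_i^3-1)+\sum_{j\notin S\cup\{i\}}\lambda_jx_j^3+G(x,x,x).
\]
Because $x_i=(1+\|z\|^2)^{-1/2}$ and $c_j|z_j|\le5/9$, the first two terms have
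absolute values at most $\frac32\lambda_i\|z\|^2$ and $\frac59\lambda_i\|z\|^2$.
By (a) and (b), $|G(x,x,x)|\le b_i+93\eps\|x-v_i\|$. Using
$\lambda_i\|z\|\le6\eps$ and $\|z\|\le3b_i$, we obtain
$|f(x)-\lambda_i|\le b_i+111\eps\|z\|\le2b_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Some start lies in the cone of an index outside $J$ whose eigenvalue is $\Lambda$.
By Lemma~\ref{lem:conv}, its run ends with score at least $\Lambda-4\eps$. By (a)
and $\sum_jx_j^2=1$, the selected end point $x$ therefore satisfies
\[
\Lambda-4\eps\le f(x)\le\max_{j\notin S(x)}\lambda_j|x_j|+31\eps .
\]
So some $i\notin S(x)$ has $\lambda_i|x_i|\ge0.9\Lambda\ge0.9$. By (c), $i\notin J$,
and hence $\lambda_i\le\Lambda$. It follows that $\lambda_i\ge0.9\Lambda$ and
$|x_i|\ge0.9$. All other coordinates have absolute value at most
$\sqrt{0.19}<0.45$, so $x\in K_i$. A second application of Lemma~\ref{lem:conv}
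shows that the recorded pair is accurate for the new index $i$. This completes the
induction.

The bounds on the pairs now follow from $b_j\le2\eps$. The two reconstruction
bounds follow from Lemma~\ref{lem:sum} with $S=[k]$ and $r=3b$.
\end{proof}

\subsubsection{Random Initialization}

\begin{lemma}[Good starts]\label{lem:start}
If $L\ge(4k)^5\log(k/\delta)$, then with probability at least $1-\delta$ every
$K_i$ contains one of $L$ independent uniform unit vectors.
\end{lemma}

\begin{proof}
Represent a start as $g/\|g\|$ with $g$ standard Gaussian, and let
$s:=\sqrt{2\log(2k)}$. Since $\Pr(|g_j|>s)\le e^{-s^2/2}=1/(2k)$, we have
$|g_j|\le s$ for all $j\ne i$ with probability at least $1/2$. Independently,
$|g_i|\in[2s,2s+1]$ with probability at least $2\cdot0.39\,e^{-(2s+1)^2/2}$. As
$(2s+1)^2\le5s^2+5$,
\[
\Pr(g\in K_i)\ge0.39\,e^{-5/2}(2k)^{-5}\ge(4k)^{-5}.
\]
Some cone is therefore missed with probability at most
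$k\exp(-L/(4k)^5)\le\delta$.
\end{proof}

\subsection{Concentration Bounds}

Take $C_3:=64\cdot10^8$, so that the condition on $m$ says exactly that
$\bar\eps\le10^{-4}/k$. Put
\[
\tau:=2\sqrt{\log(2/\delta)/m},\qquad R:=\rho/\sigma\ge1,\qquad\alpha:=R\tau .
\]
Then $\bar\eps=4\alpha\sqrt R$ and $\alpha\le10^{-4}$. The empirical embeddings are
averages of $m$ i.i.d.\ terms with means $\Ccal_{12}$ and $\Ccal_{123}$, and with
Hilbert--Schmidt norms at most $\rho$ and $\rho^{3/2}$. By Lemma~\ref{lem:conc}
below, with probability at least $1-2\delta$,
\begin{equation}\label{eq:event}
\|\h\Ccal_{12}-\Ccal_{12}\|_\HS\le\rho\tau=\alpha\sigma,\qquad
\|\h\Ccal_{123}-\Ccal_{123}\|_\HS\le\rho^{3/2}\tau .
\end{equation}

\subsubsection{Analysis of Whitening}

\begin{lemma}[Whitening]\label{lem:white}
Under \eqref{eq:event}, the operators $\h W$ and $W$ are well defined, and
\[
\|Q-I\|_\HS\le0.51\alpha,\qquad
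\|\h W\|_\op,\ \|W\|_\op\le1.01/\sqrt\sigma,\qquad
\lambda_{\max}\le1.01\sqrt R .
\]
\end{lemma}

\begin{proof}
Weyl's inequality states that the ordered eigenvalues of two symmetric matrices
differ by at most the operator norm of their difference. Apply it on the finite
dimensional span of the ranges of $\Ccal_{12}$ and $\h\Ccal_{12}$. The $k$ leading
eigenvalues of $\h\Ccal_{12}$ are at least $(1-\alpha)\sigma$, and the others lie in
$[-\alpha\sigma,\alpha\sigma]$. (Step~1 may thus equally be done by a singular value
decomposition.) Hence $\|\h W\|_\op^2\le1/((1-\alpha)\sigma)$ and
\[
\|Q^2-I\|_\HS=\|\h W^\top(\Ccal_{12}-\h\Ccal_{12})\h W\|_\HS\le\alpha/(1-\alpha).
\]
Each eigenvalue $q$ of $Q$ therefore satisfies $q\ge0.999$ and
$|q-1|\le|q^2-1|/1.999$. This gives the bounds on $Q-I$ and on $W=\h WQ^{-1}$.
Finally, $\lambda_j=\|W^\top\mu_j\|\le\|W\|_\op\sqrt\rho$.
\end{proof}

\subsubsection{Tensor Concentration Bounds}

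\begin{lemma}[Tensor perturbation]\label{lem:tensor}
Under \eqref{eq:event}, $\|\h T-T\|_\HS\le\bar\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, $\h W^\top\mu_j=\lambda_jQv_j$. Therefore
\[
\h T-T=(\h\Ccal_{123}-\Ccal_{123})(\h W,\h W,\h W)
+\sum\nolimits_j\lambda_j\bigl((Qv_j)^{\otimes3}-v_j^{\otimes3}\bigr).
\]
The first term has norm at most $1.01^3R^{3/2}\tau\le1.04\,\alpha\sqrt R$. For the
second, apply Lemma~\ref{lem:sum} with $\nu_j=\lambda_j$, $u_j=Qv_j$ and
$r_j=\lambda_j\|(Q-I)v_j\|$. Here
\[
\|r\|\le\lambda_{\max}\|Q-I\|_\HS\le0.52\,\alpha\sqrt R\le0.1 .
\]
The total is at most $(1.04+2.6)\,\alpha\sqrt R\le\bar\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The basis $(v_j)$ depends only on the sample, and the starts are independent of the
sample. So, with probability at least $1-3\delta$, both \eqref{eq:event} and the
conclusion of Lemma~\ref{lem:start} hold. Lemma~\ref{lem:tensor} gives
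\eqref{eq:epsT}. In either version of the theorem,
$\|\h T-T\|_\op\le\eps\le\bar\eps\le10^{-4}/k$. Since
$\lambda_{\max}=\pi_{\min}^{-1/2}$, Theorem~\ref{thm:power} gives \eqref{eq:pairs}
and \eqref{eq:recon}.

For \eqref{eq:rkhs}, relabel so that $\eta$ is the identity. The operator
$\h\Ccal_{12}\h W=\h U\h D^{1/2}$ has norm at most $\sqrt\rho$, and by \eqref{eq:T},
\[
\h\psi_j-\sqrt{\pi_j}\,\mu_j
=\h\Ccal_{12}\h W(\h v_j-Q^{-1}v_j)+(\h\Ccal_{12}-\Ccal_{12})Wv_j .
\]
Since $\|Q^{-1}-I\|_\op\le\alpha$, the norm of this vector is at most
\[
\sqrt\rho\,(6\eps\sqrt{\pi_j}+\alpha)+1.01\,\alpha\sqrt\sigma
\le\sqrt{\rho\,\pi_j}\,(6\eps+2.01\,\alpha\lambda_j)
\le7\bar\eps\sqrt{\rho\,\pi_j}.\qedhere
\]
\end{proof}

\subsubsection{Concentration Bounds for Empirical Operators}

It remains to prove the standard estimate behind \eqref{eq:event}.

\begin{lemma}\label{lem:conc}
Let $Z_1,\dots,Z_m$ be i.i.d.\ elements of a separable Hilbert space with
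$\|Z_i\|\le B$, and let $Y:=\|m^{-1}\sum_iZ_i-\EE Z_1\|$. Then
$Y\le2B\sqrt{\log(2/\delta)/m}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
By independence, $\EE Y\le(\EE Y^2)^{1/2}\le B/\sqrt m$. The inequality of
\citet{McD} states that if a function of $m$ independent variables changes by at
most $c$ when one variable is changed, then it exceeds its mean by more than $u$
with probability at most $\exp(-2u^2/(mc^2))$. Here $c=2B/m$. So, with probability
at least $1-\delta$,
\[
Y\le\frac{B}{\sqrt m}\Bigl(1+\sqrt{2\log(1/\delta)}\Bigr)
\le\frac{B}{\sqrt m}\sqrt{2+4\log(1/\delta)}
\le2B\sqrt{\frac{\log(2/\delta)}{m}}.\qedhere
\]
\end{proof}

\end{document}
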